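# Gradient Coding with Partial Work: The Price of a Single Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tandon, Lei, Dimakis and Karampatziakis use the work of slow machines by having every worker transmit twice, and they ask whether once is enough. With $n$ workers, up to $s$ of them slowed by a factor $\alpha$, their load is $\frac{\alpha(s+1)}{n(\alpha+s)}$. We prove that with one linear combination per worker and no feedback, the optimal load is exactly $\frac{\alpha(s+1)}{n(\alpha+s-1)}$ for $\alpha\ge2$ and suitable $n$. For $\alpha\le 2$, no such scheme beats waiting. We then allow any number of speeds and nonlinear codes. At the optimal load, the necessary message length obeys a harmonic law, so feedback can save an unbounded factor in communication. Coming within a factor $1+\varepsilon$ of that load takes $(1+o(1))\ln(1/\varepsilon)$ gradient vectors per worker in the worst case.

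## 1 Introduction

This paper determines how much of the work of slow machines can be used when each machine transmits once and knows nothing about the others.

An example shows what is possible. Twelve workers must compute a gradient, and any two of them may run three times slower than the rest. Measure the length of an iteration by its *load*, the fraction of the data that a full-speed worker can process in that time. Splitting the data evenly and waiting takes load $1/4$. A gradient code that tolerates two failures also takes $1/4$. The two-message scheme of Tandon et al. [1] takes $3/20$.

Now place four teams of three workers at the corners of a tetrahedron. Along each of the six edges, pair a worker from one end with a worker from the other, so that everyone has one partner. Cut the data into sixteen equal blocks, one per worker and one per team. Worker $i$ processes its own block, then its partner's, then its team's. At the deadline it sends

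$$
g_{\rm own}\quad\text{if it is slow},\qquad g_{\rm own}+g_{\rm partner}+\gamma_i\,g_{\rm team}\quad\text{if it has finished},
$$

where $\gamma_1,\dots,\gamma_{12}$ are distinct primes.

When two partners have both finished, the difference of their messages involves only two team gradients. At least four of the six pairs give such an equation, and any four determine all the team gradients. The master subtracts these and reads off the total of each pair. The load is $3/16$, and we prove that no scheme sending one linear combination per worker does better.

The general answer is below. It settles the question in the conclusion of [1], of whether partial work is possible without an extra round of communication.

| Scheme | Vectors per worker | $n\times$ load |
|---|---|---|
| Waiting, or coding for $s$ failures [1] | $1$ | $\min\{\alpha,\ s+1\}$ |
| Two-stage scheme [1] | $2$ | $\frac{\alpha(s+1)}{\alpha+s}$ |
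| Best single linear combination (Theorems 1, 2) | $1$ | $\min\{\alpha,\ \frac{\alpha(s+1)}{\alpha+s-1}\}$ |
| Shortest message at the two-stage load (Theorem 3) | $3/2$ | $\frac{\alpha(s+1)}{\alpha+s}$ |

Thus one linear combination can profit from partial work exactly when $\alpha>2$ and $s\ge2$. Proofs are collected in the appendix.

### 1.1 The Effects of Feedback

If the master may tell the workers who finished what, one vector per worker always suffices. The central finding of [1] is that this feedback is unnecessary when stragglers do no work. With partial work it has a value, and we quantify it.

Suppose the cluster has $m$ speeds, and fewer than $r_l$ workers fall below the $l$-th. At the optimal load, every scheme without feedback, linear or not, needs messages of at least

$$
\sigma=\frac1{r_1}+\dots+\frac1{r_m}
$$

gradient vectors (Theorem 4). For large clusters with $r_1\ge2$, the exact threshold is $\max\{1,\sigma\}$ (Theorem 5). So $m$ gradient codes fit into a single vector when the reciprocals of their replication factors sum to less than one, and they cannot when the sum exceeds one.

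The sum can be as large as $\ln n$. A little extra computation removes most of this cost. Load within $1+\varepsilon$ of optimal needs about $\ln(1/\varepsilon)$ vectors (Theorem 6), and one vector comes within a factor of four (Theorem 7).

### 1.2 Related Work

Several later schemes use partial work by adding communication. Ozfatura et al. [2] send multiple messages per iteration. Nested gradient codes [3] and the protocol of Ramamoorthy et al. [4] rely on signals from the master. Other approaches change the model. Wang et al. [5] vary the redundancy across coordinates and charge for computation per coordinate, and Su and Li [6] admit stale gradients. We keep the cost model of [1] and require the exact current gradient.

The work closest to ours on message length is that of Ye and Abbe [7], extended in [8, 9]. There a worker encodes only after finishing its assignment. Applying their half-length codes to both stages of [1] does give a message of total length one, but at a strictly larger load than Theorem 2.

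We borrow several tools. Layers of unequal redundancy appear in priority encoding [10] and hierarchical coded computation [11]. The former also has a reciprocal-sum law, in the numbers of packets received. Proving decodability from a matching is standard [12]. Decoding along the cycles of a graph appears in [13]. Lemma 2 is in the spirit of the acyclic bound for index coding [14].

## 2 Preliminaries

The data is cut into finitely many partitions, whose sizes are positive and sum to $1$. Partition $j$ has gradient $g_j\in\mathbb R^p$, and the master wants $\sum_j g_j$. The gradients are arbitrary, since a scheme must work for every loss.

### 2.1 Notation

There are $n$ workers, and $[n]=\{1,\dots,n\}$. For a set $P$ of partitions, $\|P\|$ is its total size. We write $\mathbf 1$ for the all-ones vector and $H_m=1+\frac12+\dots+\frac1m$. When gradients are cut into equal pieces, we assume that $p$ is divisible accordingly.

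### 2.2 The General Setup

A **profile** consists of speeds $0=v_0<v_1<\dots<v_m=1$ and integers $1\le r_1<\dots<r_m\le n$. It promises that fewer than $r_l$ workers are slower than $v_l$. The full stragglers of [1] are the case $m=1$, $r_1=s+1$. The $\alpha$-partial stragglers of [1] are the case

$$
(v_1,r_1)=(1/\alpha,\,1),\qquad (v_2,r_2)=(1,\,s+1).\tag{1}
$$

In a scheme of **load** $L$, each worker has a queue of distinct partitions, which it is said to *hold*. The queue is divided into $m$ segments, and segment $l$ has size at most $(v_l-v_{l-1})L$.

At a common deadline, a worker is at **level** $l$ if it has processed its first $l$ segments. Work on an unfinished segment is discarded. This loses nothing in the worst case, since the speeds may be exactly the $v_l$. A pattern of levels is **admissible** if, for every $l\ge1$, fewer than $r_l$ workers are below level $l$.

Each worker then sends its level and one message in $\mathbb R^{\mu p}$. We call $\mu$ the **length**. For each worker and level, the message is a fixed continuous function of the gradients processed. The master must recover $\sum_jg_j$ under every admissible pattern. The scheme is **scalar** if each message is one linear combination of gradients, as in [1]. Our lower bounds also hold over a finite field, with arbitrary functions in place of continuous ones.

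The first lemma gives the load that is needed even with unlimited communication.

**Lemma 1.** *Every scheme has*

$$
L\ \ge\ L^*:=\Big(n\sum_{l=1}^m\frac{v_l-v_{l-1}}{r_l}\Big)^{-1}.
$$

*If $L=L^*$, then all segments are full, and each partition has, for some $l$, exactly $r_l$ holders, all of which hold it in segment $l$.*

With feedback at the deadline, $L^*$ is attained at length one. Fill the $l$-th segments cyclically with $r_l$-fold replication, and let the master name one worker to report each partition.

The second lemma shows that, without feedback, the messages must reveal certain gradients individually.

**Lemma 2.** *Let $h$ be an admissible pattern and $j_1,\dots,j_t$ distinct partitions. Suppose that for each $u\in[t]$ there is an admissible pattern $h^u$ in which every worker either*

*(a) is at the same level as in $h$ and has not processed $j_u$, or*

*(b) has processed none of $j_{u+1},\dots,j_t$.*

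*Then $t\le\mu w$, where $w$ is the number of workers that have processed at least one of $j_1,\dots,j_t$ under $h$.*

Section 3 treats profile (1), and Section 4 treats general profiles.

## 3 Two Speeds

Fix profile (1), with $\alpha>1$ and $s\ge1$. At most $s$ workers are *slow* (level 1), and the rest are *fast* (level 2). Here $L^*=\frac{\alpha(s+1)}{n(\alpha+s)}$, the load of the two-stage scheme of [1].

That scheme gives each worker data that no one else holds. If a worker with such data sends only one combination, the master has no choice about its coefficient. The next theorem gives the exact cost of this loss of freedom.

**Theorem 1 (Lower bound on the load).** *For every $n$, every scalar scheme has*

$$
L\ \ge\ \frac1n\min\Big\{\alpha,\ \frac{\alpha(s+1)}{\alpha+s-1}\Big\}.
$$

For $\alpha\le2$ the bound is met by waiting. For $s=1$ and $\alpha\ge 2$ it equals $2/n$ and is met by the cyclic code of [1]. The remaining cases need a new scheme.

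### 3.1 Paired Repetition Scheme

Let $\alpha>2$ and $s\ge2$. Let $n=q(s+1)$ be even, with $q\ge4$.

- Form $q$ teams of $s+1$ workers, and arrange the teams in a cycle.
- Between each two neighbouring teams, form $\lfloor(s+1)/2\rfloor$ pairs of workers. If $s$ is even, then $q$ is even and each team has one worker left. Pair it with the one left in the opposite team.
- Give each worker $i$ a partition $D_i$ of size $L/\alpha$, and each team a partition of size $(\alpha-2)L/\alpha$.
- Worker $i$, with partner $i'$ and team partition $C$, processes $D_i$, $D_{i'}$ and $C$ in that order.
- If slow, it sends $g_{D_i}$. If fast, it sends $g_{D_i}+g_{D_{i'}}+\gamma_i g_C$, where $\gamma_i$ is the $i$-th prime.

**Theorem 2.** *This scheme recovers the gradient whenever at most $s$ workers are slow. Its load is $\frac{\alpha(s+1)}{n(\alpha+s-1)}$.*

### 3.2 Beyond Scalar Schemes

Coding across coordinates, or nonlinearly, cannot close the gap to $L^*$. Half an extra vector can.

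**Theorem 3.** *(a) Every scheme of length $1$ has*

$$
L\ \ge\ \frac{\alpha(s+1)}{n(\alpha+s-c)},\qquad c=\Big(1+\frac1s+\frac1{\alpha-1}\Big)^{-1}.
$$

*(b) If $s+1$ divides $n$, the least length of a scheme with load $L^*$ is exactly $3/2$.*

Here $c\ge1/3$ for $\alpha\ge2$, and $c\to1$ as $s$ and $\alpha$ grow. The "$-1$" of Theorem 1 is therefore asymptotically correct for all codes.

## 4 Many Speeds

The direct extension of [1] to $m$ speeds uses one gradient code per segment and sends $m$ vectors. The true requirement is governed by $\sigma=\sum_l1/r_l$.

**Theorem 4 (Lower bound on the length).** *For every profile and every $n$, a scheme with load $L^*$ has $\mu\ge\max\{1,\sigma\}$. If $r_1=1$ and $m\ge2$, it also has $\mu\ge3/2$.*

With $m=n$ and $r_l=l$, this is $H_n$ vectors, against one vector with feedback.

### 4.1 Superposed Repetition Scheme

For each $l$, divide the workers into teams of size $r_l$. Give each team its own partition, of size $(v_l-v_{l-1})L^*$, to fill segment $l$ of its members. These sizes sum to $1$.

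For a length $\mu=a/q$, cut each gradient into $q$ pieces. Each worker sends $a$ linear combinations of all the pieces it has processed, with independent Gaussian coefficients fixed in advance. Success depends on how the teams overlap.

**Condition 1 (Team expansion).** *Every nonempty family $\mathcal T$ of teams, with union $N$ and largest team size $r$, satisfies $\mu\,(|N|-r+1)\ge|\mathcal T|$.*

**Lemma 3.** *Under Condition 1, with probability one the master can recover every team's gradient under every admissible pattern.*

**Theorem 5 (Harmonic law).** *Let $r_1\ge2$, and let $\mu\ge1$ be rational with $\mu>\sigma$. There is an $n_0$ such that, for every multiple $n$ of $n_0$, some linear scheme has load $L^*$ and length $\mu$. The scheme is scalar if $\mu=1$. If $r_1=1$, the same holds provided $\mu\ge2$.*

Together with Theorem 4, this identifies the threshold length as $\max\{1,\sigma\}$ whenever $r_1\ge2$ or $\sigma\ge2$. For example, every two-speed profile with $r_1\ge2$ has $\sigma\le5/6$. Once a design must tolerate a complete failure, the second message can be dropped at no cost in load.

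### 4.2 Nearly Optimal Load

The growth in Theorem 4 persists when the load is only close to optimal.

**Theorem 6.** *Let $0<\varepsilon<1$.*

*(a) For every profile and infinitely many $n$, some linear scheme has load at most $(1+\varepsilon)L^*$ and length at most $\ln(1/\varepsilon)+3$.*

*(b) For sufficiently small $\varepsilon$ there is a profile such that, for every $n\ge r_m$, every scheme with load at most $(1+\varepsilon)L^*$ has length at least $\ln(1/\varepsilon)-2\ln\ln(1/\varepsilon)-O(1)$.*

Theorems 5 and 6(a) use very large clusters. The last result does not.

**Theorem 7.** *Let $n\ge8$ be a power of two. For every profile with $r_m\le n/2$, some scalar scheme has load at most $4L^*$, and at most $2L^*$ if $r_1\ge2$.*

For the profile $v_l=l/m$, $r_l=l$, any gradient code that uses a single speed threshold needs load $m/n=H_mL^*$. Theorem 7 is faster by a factor of at least $H_m/4$, with the same communication.

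## 5 Conclusion

Partial work can be used without a second round of communication. In the model of [1], a single linear combination changes the denominator of the optimal load from $\alpha+s$ to $\alpha+s-1$, unless waiting is better. With many speeds, the cost of having no feedback is the sum of the reciprocal replication factors.

Some cases are not settled. Theorem 1 is exact for scalar schemes, and Theorem 3(a) leaves room for other codes to do somewhat better. When $r_1=1$, $m\ge3$ and $\sigma<2$, we only place the threshold length between $\max\{3/2,\sigma\}$ and $2$. The constructions assume exact arithmetic, and we have not studied their conditioning or tested them on a cluster.

## 6 Appendix - Proofs

### 6.1 Proof of Lemma 1

Every partition $j$ has, for some $l$, at least $r_l$ copies in segments $1,\dots,l$. Otherwise, stop each holder just before the segment containing $j$ and let all other workers finish. This pattern is admissible, and nobody processes $j$.

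Price a copy in segment $l$ at $1/r_l$, and let $\pi_j$ be the total price of the copies of $j$. Then $\pi_j\ge1$, so

$$
1\le\sum_j\|\{j\}\|\,\pi_j\le nL\sum_l\frac{v_l-v_{l-1}}{r_l}=\frac{L}{L^*}.\tag{2}
$$

Equality forces full segments and $\pi_j=1$ for all $j$. Since the prices strictly decrease with $l$, the $r_l$ copies found above then lie in segment $l$, and there are no others. ∎

### 6.2 Proof of Lemma 2

Set all unlisted gradients to zero. Suppose two different assignments $g,g'$ give the same messages under $h$. Then they have the same sum.

Let $j_u$ be the first listed partition on which they differ. Obtain $g''$ from $g'$ by replacing $g'_{j_u}$ with $g_{j_u}$, and consider the pattern $h^u$.

- A worker of kind (a) sends the same message for $g''$ as for $g'$, and hence as for $g$.
- A worker of kind (b) sees the same gradients in $g''$ as in $g$.

So $g''$ has the same sum as $g$, and hence as $g'$. This is impossible, because $g''$ and $g'$ differ in exactly one partition.

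The messages of the $w$ workers therefore define an injective continuous map $\mathbb R^{tp}\to\mathbb R^{\mu wp}$. Invariance of domain gives $t\le\mu w$. Over a finite field, counting gives the same bound. ∎

### 6.3 Proof of Theorem 1

Let $c_i$ and $b_i$ be the coefficient vectors that worker $i$ uses when slow and when fast, with supports $P_i$ and $Q_i$. In this proof, $i$ *holds* $j$ means $j\in P_i\cup Q_i$. For every set $S$ of at most $s$ slow workers there is a *decoding*, that is, a vector $a$ with

$$
\sum_{i\in S}a_ic_i+\sum_{i\notin S}a_ib_i=\mathbf 1.\tag{3}
$$

Otherwise some gradients with nonzero sum would make all the messages zero.

Multiply all sizes by $\alpha/L$, and put $y=\max\{\alpha,2\}-1\ge1$. Then $\|P_i\|\le1$ and $\|P_i\cup Q_i\|\le1+y$, and the data has size $\alpha/L$. The theorem is equivalent to

$$
(s+1)\,\alpha/L\le n(s+y).\tag{4}
$$

We assign prices so that the workers pay at most $n(s+y)$ in total, while each unit of data receives at least $s+1$.

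**An adjustment for $s=1$.** In this case only, fix a decoding for $S=\emptyset$, and call a worker *idle* if its coefficient is zero. Replace $c_i$ by $b_i$ for each idle worker. Decodings still exist, since the fixed one also works when an idle worker is slow. Idle workers may now violate $\|P_i\|\le1$, and we will not use that bound for them.

**Workers with determined coefficients.** Choose a maximal sequence of workers, renumbered $1,\dots,f$, such that each $t\le f$ has a partition $e_t\in P_t\cap Q_t$ whose holders all lie in $[t]$. Let $F=[f]$, and let $U$ be the set of other workers. By maximality,

$$
\text{if } i\in U \text{ and } j\in P_i\cap Q_i,\text{ then } j \text{ has a second holder in } U.\tag{5}
$$

Coordinate $e_t$ of (3) says that $a_t$ times a nonzero number equals the residual $\rho_t(S)$ left there by workers $1,\dots,t-1$. By induction, $\rho_t(S)$ depends only on $S\cap[t-1]$. Likewise $a_t=a_t(S)$ depends only on $S\cap[t]$, and it vanishes exactly when $\rho_t(S)$ does.

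The *order* of $t\in F$ is the least $|S|$ with $S\subseteq[t-1]$, $|S|\le s$ and $\rho_t(S)\ne0$. It is infinite if there is no such $S$. Thus $a_t(S)=0$ whenever $|S\cap F|$ is less than the order of $t$. Let $F_0$ and $F_1$ be the sets of workers of orders $0$ and $1$.

For $S\subseteq F$, let $\varphi_j(S)$ be the contribution of $F$ to coordinate $j$ of (3). It does not depend on the decoding, or on which members of $U$ are also slow. If $\varphi_j(\emptyset)=1$, then $j\in Q_t$ for some $t\in F_0$.

**Five types of partition.** Partition $j$ has *type 1* if $j\in P_t$ for some $t\in F_0$. Otherwise, it has *type 2* if it has at least two holders in $U$ and lies in $P_i$ for one of them.

For any other $j$, let $R_j=\{i\in U: j\in Q_i\}$. If $R_j\neq\emptyset$, then (5) shows that $j$ lies in no $P_i$ with $i\in U$. So $U$ contributes nothing to coordinate $j$ when its slow members are exactly $R_j$. Hence

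$$
\varphi_j(S)=1\quad\text{for all }S\subseteq F\text{ with }|S|\le s-|R_j|.\tag{6}
$$

Give $j$ *type 3* if $|R_j|>s$, *type 4* if $|R_j|=s$, and *type 5* if $|R_j|<s$. We need three facts, proved below.

**Lemma 4.** *There is a set $F_0'\subseteq F_0$ with $|F_0'|\le|F_1|$ such that every partition of type 5 has a holder in $F_0'$.*

**Lemma 5.** *If $j$ has type 5 and lies in no $P_t$ with $t\in F$, then $j$ has a holder in $F$ of each order $d\le s-|R_j|$.*

**Lemma 6.** *There is a set $Z\subseteq U$, empty if $s=1$, with the following properties.*

*(i) $R_j\subseteq Z$ for every $j$ of type 4.*

*(ii) Suppose $z\in Z$, $j\in P_z$, and $j$ has exactly one other holder $i'$ in $U$, with $j\notin P_{i'}$. Then $i'\in Z$ and $\varphi_j(\emptyset)=1$.*

**Prices.** Each worker pays the following amounts per unit of data that it holds.

| Worker | On $P_i$ | On $Q_i\setminus P_i$ | Total at most |
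|---|---|---|---|
| in $F_0\setminus F_0'$ | $s+1$ | $1-\frac1y$ | $s+y$ |
| in $F_0'$ | $s+1$ | $2$ | $(s+y)+(y+1)$ |
| in $F_1$ | $s-1$ | $0$ | $(s+y)-(y+1)$ |
| in $Z$ | $s-\frac1s$ | $1+\frac1{sy}$ | $s+y$ |
| any other | $s$ | $1$ | $s+y$ |

In each row that occurs, the first price is at least the second. So the total is at most the first price plus $y$ times the second. When $s=1$, idle workers belong to the third or last row, where the two prices agree, so their totals use only $\|P_i\cup Q_i\|\le1+y$. Since $|F_0'|\le|F_1|$, all payments sum to at most $n(s+y)$.

It remains to check that each unit of data receives at least $s+1$. Every holder in $U$ pays at least $1$, and every holder in $F_0$ pays at least $1-1/y$.

*Types 1 and 3.* These are immediate from the table.

*Type 2.* Let $j\in P_i$ with $i\in U$, and let $i'$ be another holder in $U$. If $i\notin Z$, these two pay at least $s+1$. Suppose $i\in Z$, so that $s\ge2$.

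- If $j\in P_{i'}$, they pay at least $2(s-1/s)\ge s+1$.
- If there is a third holder in $U$, the payment is at least $s-1/s+2$.
- Otherwise Lemma 6(ii) gives $i'\in Z$ and a holder in $F_0$. The payment is then at least

$$
\Big(s-\frac1s\Big)+\Big(1+\frac1{sy}\Big)+\Big(1-\frac1y\Big)=s+1+\Big(1-\frac1s\Big)\Big(1-\frac1y\Big).
$$

*Type 4.* The $s$ members of $R_j$ lie in $Z$ and pay $s+1/y$. By (6) there is also a holder in $F_0$, which pays at least $1-1/y$.

*Type 5.* A holder in $F_0'$ pays $2$. If $j\in P_t$ for some $t\in F$, then $t\notin F_0$, and $t$ pays at least $s-1$. Otherwise $R_j$ pays at least $|R_j|$, and the holders of orders $2,\dots,s-|R_j|$ given by Lemma 5 pay $s-|R_j|-1$.

This proves (4). ∎

#### 6.3.1 Proof of Lemma 4

Let $j$ have type 5, and put $x_t=b_t(j)$ for $t\in F_0\cup F_1$. These are the only members of $F$ that can contribute when at most one member of $F$ is slow.

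For $t\in F_0$ we have $c_t(j)=0$, and (6) gives $\varphi_j(\emptyset)=\varphi_j(\{t\})$. Slowing $t$ does not change earlier coefficients, so

$$
a_t(\emptyset)\,x_t+\sum_{u\in F_0\cup F_1,\ u>t}\big(a_u(\emptyset)-a_u(\{t\})\big)x_u=0.
$$

These $|F_0|$ equations do not depend on $j$. They are linearly independent, because their leading coefficients are nonzero and occur in different positions. Their solution space therefore has dimension $|F_1|$.

On this space, choose a basis for the span of the functionals $x\mapsto x_t$, $t\in F_0$, from among those functionals. Let $F_0'$ index the basis, so that $|F_0'|\le|F_1|$. If $j$ had no holder in $F_0'$, then $x$ would vanish on all of $F_0$, contradicting $\varphi_j(\emptyset)=1$. ∎

#### 6.3.2 Proof of Lemma 5

Since $\varphi_j(\emptyset)=1$, partition $j$ has a holder of order at most $d$. Let $t$ be the last such holder in $F$, and suppose its order is less than $d$.

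Choose $S\subseteq[t-1]$ with $|S|<d$ and $\rho_t(S)\ne0$, and compare the slow sets $S$ and $S\cup\{t\}$. Holders before $t$ contribute equally in both. Holders after $t$ have order greater than $d$ and contribute nothing in either. Worker $t$ contributes a nonzero amount in the first and nothing in the second, since $j\notin P_t$. Thus $\varphi_j(S)\ne\varphi_j(S\cup\{t\})$, contradicting (6). ∎

#### 6.3.3 Proof of Lemma 6

If $s=1$, there is no partition of type 4. Indeed, $R_j=\{i\}$ and (6) would make $i$ idle, so $j\in Q_i=P_i$, which is excluded when $R_j\ne\emptyset$. Take $Z=\emptyset$.

Let $s\ge2$. For each $j_0$ of type 4 and each $i\in R_{j_0}$, put $T=R_{j_0}\setminus\{i\}$, a set of size $s-1$. Let $Z_T$ consist of those $z\in U\setminus T$ for which every slow set $S$ with $T\subseteq S\subseteq U$ and $|S|\le s$ has a decoding with $a_z=0$. It suffices to check this for $S\not\ni z$, since such a decoding for $T$ also serves for $T\cup\{z\}$. Let $Z$ be the union of all the sets $Z_T$.

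For (i), take such an $S$ with $i\notin S$. At coordinate $j_0$, the set $F$ contributes $1$ and the set $U$ contributes $a_ib_i(j_0)$. Hence $a_i=0$, and $i\in Z_T$.

For (ii), let $z\in Z_T$. Take a decoding for $T\cup\{i'\}$ with $a_z=0$. No member of $U$ contributes to coordinate $j$, so $\varphi_j(\emptyset)=1$.

If $i'\in T$, then $i'\in Z$ by (i). Otherwise, take any $S$ as above with $i'\notin S$, and a decoding for it with $a_z=0$. Coordinate $j$ reads $1+a_{i'}b_{i'}(j)=1$, so $a_{i'}=0$. Thus $i'\in Z_T$. ∎

### 6.4 Proof of Theorem 2

The sizes sum to $1$ when $\frac{nL}{\alpha}\big(1+\frac{\alpha-2}{s+1}\big)=1$, which gives the stated load.

Consider the multigraph whose vertices are the teams and whose edges are the pairs. We claim that every cut has at least $s+1$ edges. For odd $s$, a cut crosses the cycle at least twice, with $(s+1)/2$ edges each time. For even $s$, a cut crossing the cycle at least four times has at least $2s$ edges. A cut crossing it exactly twice separates an arc of at most $q/2$ teams, so it has $s$ cycle edges and at least one edge between opposite teams.

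Delete the at most $s$ pairs that contain a slow worker. The remaining graph is connected. It has at least $q(s+1)/2-s\ge q$ edges, so it contains a cycle, possibly of two parallel edges.

Each remaining pair $\{i,i'\}$, with team partitions $C$ and $C'$, gives the master $\gamma_ig_C-\gamma_{i'}g_{C'}$. Suppose all these differences vanish. Going around the cycle shows that one team gradient equals itself times a ratio of products of distinct primes, so it is zero. By connectivity, all team gradients are zero. The differences therefore determine all the team gradients.

The master now obtains $g_{D_i}+g_{D_{i'}}$ for each pair, either from a fast member or by adding the messages of two slow members. ∎

### 6.5 Proof of Theorem 3

**(a)** Let $F$ be the set of workers that are the sole holder of some partition. Such a *private* partition must lie in a first segment.

A partition $j$ that lies in no first segment has at least $s+1$ holders. We claim that at least $s$ of them are outside $F$. If not, let $h$ make exactly its holders outside $F$ slow, and let $w$ be the number of its holders in $F$. List one private partition of each of these $w$ workers, followed by $j$. For a private partition, obtain $h^u$ from $h$ by slowing its owner too. For $j$, use $h$. Lemma 2 gives $w+1\le w$, a contradiction.

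Multiply all sizes by $\alpha/L$ and put $y=\alpha-1$, so the two segments have sizes at most $1$ and $y$. Let workers in $F$ pay $s+1$ per unit in the first segment and $1-c/y>0$ in the second. Let the others pay $s+c/y$ and $1+c/(sy)$. Since $c/y+c/s=1-c$, each worker pays at most $\alpha+s-c$.

Each unit of data receives at least $s+1$:

- In the first segment of a member of $F$, it receives this from that member.
- In another first segment, it receives $s+c/y$, and at least $1-c/y$ from a second holder.
- Otherwise, by the claim, it receives at least $s(1+c/(sy))+1-c/y$.

Hence $(s+1)\alpha/L\le n(\alpha+s-c)$.

**(b)** The lower bound is part of Theorem 4. For the upper bound, use the placement of [1] with fractional repetition. Each worker $i$ has a private partition $D_i$ as its first segment, and each team of $s+1$ workers shares a partition $C$ as its second.

Write $g_C=(g_C',g_C'')$ in two halves. A slow worker sends $g_{D_i}$. A fast worker sends $g_{D_i}+g_C$ together with $g_C'+i\,g_C''$. Every team has a fast member. If it has exactly one, the full-length vectors sum to the team's total. If it has more, two of the half-length vectors determine $g_C$, and the master subtracts the extra copies. ∎

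### 6.6 Proof of Theorem 4

By Lemma 1, each partition belongs to a *layer* $l$, meaning that it has exactly $r_l$ holders and lies in segment $l$ of each. Every worker holds a partition of every layer.

In layer $l$, repeatedly choose a worker that holds no partition selected so far in this layer. Select one of its layer-$l$ partitions, and call the worker that partition's *witness*. The process selects at least $n/r_l$ partitions. List all selected partitions by increasing layer, and within each layer in reverse order of selection.

Let $h$ put every worker at level $m$. For $j_u$ in layer $l$, let $h^u$ put the witness at level $l$, the other holders at level $l-1$, and everyone else at level $m$. This is admissible: nobody is below level $l-1$, exactly $r_l-1$ workers are below level $l$, and $r_l<r_{l'}$ workers are below any level $l'>l$.

Non-holders satisfy (a) of Lemma 2. The witness satisfies (b) by the order of the list. The other holders satisfy (b) because they have processed only lower layers. Hence $n\sigma\le\mu n$.

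In any of the patterns $h^u$, only one worker processes $j_u$. Lemma 2, applied to this pattern and this one partition, gives $\mu\ge1$.

Finally, let $r_1=1$ and $m\ge2$. Take a layer-2 partition $j$ and two of its holders $i,i'$. Let $h$ put its other $r_2-2$ holders at level 1 and everyone else at level $m$. List a layer-1 partition of $i$, one of $i'$, and then $j$. For each of the first two, obtain $h^u$ by lowering its owner to level 1. For $j$, use $h$. Lemma 2 gives $3\le2\mu$. ∎

### 6.7 Proof of Lemma 3

Fix an admissible pattern, and join each gradient piece to the transmitted combinations in which it appears. Take any nonempty set of pieces, and let $\mathcal T$ be the family of their teams. The set has at most $q|\mathcal T|$ elements.

If the largest team size in $\mathcal T$ is $r=r_l$, then at least $|N|-r+1$ members of $N$ have reached level $l$. Each of them has processed one of the pieces. So the set has at least $a(|N|-r+1)\ge q|\mathcal T|$ neighbours.

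By Hall's theorem, all pieces can be matched to distinct combinations. The corresponding minor is a nonzero polynomial in the coefficients, so it is nonzero with probability one. There are finitely many patterns. ∎

### 6.8 Proof of Theorem 5

Each worker belongs to one team of each size, so every family of teams satisfies

$$
|\mathcal T|=\sum_{i\in N}\ \sum_{T\in\mathcal T:\ i\in T}\frac1{|T|}\le\sigma|N|.\tag{7}
$$

Let $r_1\ge2$ and $K=\lceil\mu r_m/(\mu-\sigma)\rceil$. We first choose teams whose incidence graph with the workers has no cycle through at most $K$ workers.

A free product of finite groups is residually finite [15]: any finite set of its non-identity elements stays non-identity in some finite quotient. Apply this to $\mathbb Z_{r_1}*\dots*\mathbb Z_{r_m}$ and its nonempty reduced words of at most $K$ syllables. Let the workers be the $n_0$ elements of the quotient. Let the teams of size $r_l$ be the left cosets of the image of $\mathbb Z_{r_l}$. A cycle through at most $K$ workers would make one of those words trivial in the quotient, so there is none. Disjoint copies handle all multiples of $n_0$.

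Now we check Condition 1. If $|N|\ge K$, then (7) gives $\mu(|N|-r_m)\ge\sigma|N|\ge|\mathcal T|$. If $|N|<K$, the incidence graph on $N\cup\mathcal T$ is a forest, so

$$
|N|\ge1+\sum_{T\in\mathcal T}(|T|-1)\ge1+(r-1)+(|\mathcal T|-1).
$$

Since $\mu\ge1$, the condition holds in this case too, and Lemma 3 applies.

If $r_1=1$, each worker includes the gradient of its first segment as a separate vector in its message. Apply the construction to the remaining segments, with length $\mu-1$. ∎

### 6.9 Proof of Theorem 6

**(a)** Increasing the numbers $r_l$ only weakens the promise made by a profile. If several become equal, we keep the largest of their speeds. Increasing each by a factor of at most $\kappa$ increases $L^*$ by a factor of at most $\kappa$.

Define $\nu_0=1$ and $\nu_{t+1}=\lfloor(1+\varepsilon)(\nu_t+1)\rfloor$, and round each $r_l$ up to a member of this sequence. This costs a factor of at most $1+\varepsilon$.

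The members below $1/\varepsilon$ have reciprocal sum at most $1+\ln(1/\varepsilon)$. Since $\nu_{t+1}>(1+\varepsilon)\nu_t$, the others have reciprocal sum at most $1+\varepsilon$. The rounded profile therefore has $\sigma<\ln(1/\varepsilon)+3$, and Theorem 5 applies.

**(b)** Take $v_l=l/m$ and $r_l=l$, with $m=\lfloor1/(\varepsilon\ln^2(1/\varepsilon))\rfloor$. Put $\theta=\sqrt{m\varepsilon}\le1/\ln(1/\varepsilon)<1/2$. Every segment has size at most $\Delta=(1+\varepsilon)/(nH_m)$.

Use the prices $\pi_j$ of Section 6.1, and call $j$ *good* if $\pi_j\le1+\theta/m$. By (2), the other partitions have total size at most $m\varepsilon/\theta=\theta$. Every copy costs at least $1/m$. So a good partition with $l$ holders has all its copies in segments $1,\dots,l$. Each copy before segment $l$ adds at least $1/(lm)$ to its price, so at most $\theta l$ of its copies lie before segment $l$.

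*Selecting a list.* Examine the good partitions in decreasing order of their number of holders. For the current partition $j$, stop each holder just before its first segment containing an already accepted partition, if it has one. Let all other workers finish. Accept $j$ if this pattern is admissible.

Suppose $M$ partitions are accepted. Lemma 2, applied to them in reverse order with every worker at level $m$ in $h$, gives $M\le\mu n$.

Every good partition $j$, with $l$ holders, now has the following property.

$(*)$ For some $1\le d\le l$, there are $d$ holders of $j$ that each hold, in a segment numbered at most $d$, an accepted partition with at least $l$ holders.

For a rejected partition, this is the reason for its rejection. An accepted partition satisfies $(*)$ through its own copies, with $d=l$.

*The list is long.* We place weights on the workers' segments. Consider an accepted partition with $k$ holders, and one of its copies, in segment $\lambda$ of some worker. If $\lambda\le k/2$, add weight $1/\lambda$ to that worker's segments $1,\dots,k$. Otherwise, add weight $1/\lambda$ to its segments $\lambda,\dots,k$. The total weight added for this copy is at most

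$$
\frac1\lambda+\frac{2(k-\lambda)}{\lambda}\le\frac1\lambda+2m\Big(\frac1\lambda-\frac1k\Big).
$$

Summed over the $k$ copies of a partition of price $\pi$, this is at most $\pi+2m(\pi-1)\le1+3\theta$. So all weights sum to at most $M(1+3\theta)$.

Now take a good $j$ and the $d$ holders given by $(*)$. If $d\le l/2$, each of their copies of $j$ lies in a segment of weight at least $1/d$. If $d>l/2$, the same holds for those copies that lie in segment $l$, which is all but at most $\theta l\le2\theta d$ of them. In both cases, the segments containing $j$ have total weight at least $1-2\theta$.

Multiplying by the sizes of the good partitions and summing gives

$$
(1-\theta)(1-2\theta)\le\Delta M(1+3\theta).
$$

Therefore

$$
\mu\ \ge\ \frac Mn\ \ge\ \frac{(1-\theta)(1-2\theta)}{(1+\varepsilon)(1+3\theta)}\,H_m\ \ge\ \ln\frac1\varepsilon-2\ln\ln\frac1\varepsilon-O(1).\qquad∎
$$

### 6.10 Proof of Theorem 7

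Let $n=2^k$. Round each $r_l$ up to one of $4,8,\dots,n/2$, as in Section 6.9. This costs a factor of at most $4$, or at most $2$ if $r_1\ge2$, and it makes $\sigma<1/2$.

Identify the workers with $\mathbb F_2^k$. For $e=k-1,\dots,2$ in turn, choose a subspace $V_e$ of dimension $e$ that contains a vector outside all the subspaces chosen before it. Such a vector exists because their sizes sum to less than $2^k$. Let the teams of size $2^e$ be the cosets of $V_e$. Then at most half of any team lies inside a given larger team.

We check Condition 1 with $\mu=1$. If $\mathcal T$ has two teams of the largest size $r$, then $|N|\ge2r$, and (7) gives $|N|-r\ge|N|/2\ge|\mathcal T|$. If it has only one such team $T_0$, then

$$
|\mathcal T|-1\le\sum_{i\in N\setminus T_0}\ \sum_{T\in\mathcal T:\ i\in T}\frac2{|T|}\le2\sigma\,(|N|-r)\le|N|-r.
$$

Lemma 3, with $a=q=1$, gives a scalar scheme. ∎
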